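# Mismatched Noise Variance and Rényi Entropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Verdú showed that a conditional-mean estimator that assumes the wrong prior, but knows the level of the Gaussian noise, incurs an excess mean-square error whose integral over all signal-to-noise ratios (SNRs) is twice a relative entropy. We show that no bound in terms of entropy and relative entropy survives if the noise variance is underestimated by any fixed factor. Let the estimator assume $\alpha$ times the true variance, and take the worst placement of a finite alphabet in Euclidean space. With the correct prior $P$, the integrated excess error is within universal constant factors of $\sum_zP^\alpha(z)-1+(\alpha-1)H(P)$ for every $\alpha>0$. For $\alpha<1$ it is therefore exponential in the Rényi entropy of order $\alpha$. For fixed $\alpha<1$ we also find the exact exponent for blocks of a memoryless source with a mismatched memoryless prior. The integrated error of the estimator designed for $M$ equiprobable values, which is always $2\log M$ at $\alpha=1$, has a worst case asymptotic to $(2\pi\alpha/\sin\pi\alpha)M^{1-\alpha}$. The lower bounds use real-valued signals spread over many scales.**

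***Index Terms*—Minimum mean-square error (MMSE) estimation, mismatched estimation, relative entropy, Rényi entropy, tempered posteriors.**

## I. Introduction

Guo, Shamai, and Verdú [1, Th. 13] identified the entropy (in nats) of a discrete random variable $X\sim P$ with an area:

$$H(P)=\frac12\int_0^\infty \mathsf{mmse}(\gamma)\,\mathrm d\gamma. \tag{1}$$

Here $\mathsf{mmse}(\gamma)$ is the minimum mean-square error in estimating $X$ from $\sqrt\gamma X+N$, with $N$ standard Gaussian. Verdú [2, Th. 1 and Sec. IV] proved that computing the conditional mean under a wrong prior $Q$ adds the relative entropy to that area:

$$H(P)+D(P\|Q)=\frac12\int_0^\infty \mathsf{mse}_Q(\gamma)\,\mathrm d\gamma. \tag{2}$$

Weissman [3] extended this connection to continuous-time filtering. On a finite alphabet, (2) holds wherever the values of $X$ are placed in Euclidean space. It also yields the robustness property [2, eq. (20)]: if $U$ is equiprobable on $M$ values, then for every true distribution on those values

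$$\frac12\int_0^\infty \mathsf{mse}_U(\gamma)\,\mathrm d\gamma=\log M. \tag{3}$$

In these results the estimator knows the noise variance exactly. We ask how much of them remains, even as inequalities, when it assumes $\alpha$ times the true variance. The value $\alpha=1$ turns out to be a critical point. For example, for fixed $\alpha$ and $M\to\infty$, the worst case of the left side of (3) is asymptotic to

$$\alpha\log M\quad\text{if }\alpha\ge1,\qquad\qquad \frac{\pi\alpha}{\sin\pi\alpha}\,M^{1-\alpha}\quad\text{if }\alpha<1. \tag{4}$$

Estimators that postulate both a prior and a noise level appear in multiuser detection [4]. Pourkamali and Macris [5] study them in rank-one matrix estimation and relate their error to derivatives of a free energy; our identity (12) is of that kind. The range $\alpha>1$ corresponds to fractional posteriors, which are known to behave well [6]. Milanian, Dytso, and Cardone [7] represent Rényi entropy through the MMSE under tilted distributions, as does our identity (13). The errors bounded here are instead those incurred under the true distribution.

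The closest precedent is the work of Poland and Hutter [8], [9] on discrete-time prediction by the maximum a posteriori model. With $M$ equally weighted models, they show that its cumulative squared error can be of order $M$, and no larger. This is the analog of $\alpha\to0$ in (4). We borrow two of their ideas: spacing the hypotheses geometrically [9, Prop. 5], and tracking the total mass of an unnormalized predictor [8, Th. 7]. We know of no earlier determination of the worst case for $0<\alpha<1$.

Section II gives matching bounds for the correct prior, and Section III proves them. Section IV adds a mismatched prior. Section V finds exact asymptotics for memoryless sources, and Section VI completes the proof of (4).

## II. New Bounds

Let $P$ and $Q$ be distributions on an alphabet of $M\ge2$ symbols, with $Q$ strictly positive. A *constellation* is a one-to-one map of the alphabet into $\mathbb R^d$, for any $d$. Once it is fixed, we identify symbols with their images.

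The observation is $y=\sqrt\gamma X+N$, where $X\sim P$ and $N\sim\mathcal N(0,I)$ are independent. Write $c=1/\alpha$. The estimator that assumes prior $Q$ and noise covariance $\alpha I$ is

$$\hat X=\sum_z w_z z,\qquad w_z=\frac{Q(z)L_z^c}{\sum_{z'}Q(z')L_{z'}^c},\qquad L_z=e^{\sqrt\gamma\langle z,y\rangle-\gamma\|z\|^2/2}. \tag{5}$$

Its *area* is

$$A_\alpha(P,Q)=\frac12\int_0^\infty \mathsf E\|X-\hat X\|^2\,\mathrm d\gamma, \tag{6}$$

and $A^*_\alpha(P,Q)$ denotes the supremum of (6) over constellations. Define

$$Z(P)=\sum_zP^\alpha(z)=e^{(1-\alpha)H_\alpha(P)},\qquad \Delta_\alpha(P)=Z(P)-1+(\alpha-1)H(P), \tag{7}$$

where $H_\alpha$ is the Rényi entropy.

*Theorem 1:* For every $\alpha>0$ and every strictly positive $P$ on a finite alphabet,

$$\frac{1}{360}\,\Delta_\alpha(P)\le A^*_\alpha(P,P)-H(P)\le\Delta_\alpha(P). \tag{8}$$

Here and in the later theorems, the lower bound needs only real-valued constellations.

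The quantity $\Delta_\alpha(P)$ is the generalized relative entropy $\sum(P\log\frac P\mu-P+\mu)$ with respect to the unnormalized measure $\mu=P^\alpha$. So the worst-case cost of a wrong noise level is, up to a constant factor, that of the "prior" $P^\alpha$ in Verdú's formula. For $\alpha>1$ this measure has mass below one, and the cost is at most $(\alpha-1)H(P)$. For $\alpha<1$ its mass can be arbitrarily large while $H(P)$ stays bounded. Hence, for $\alpha<1$, bounds on $H(P)$ and $D(P\|Q)$ imply no bound on the area.

On an infinite alphabet, a single distribution exhibits the transition.

*Example:* Let $X=0$ with probability $1/2$, and let $X=2^{-j}$ with probability $p_j\propto 1/(j\log^3j)$ for $j\ge2$. Take $Q=P$. At $\alpha=1$ the area is $H(P)<\infty$. For every $\alpha<1$ it is infinite.

To see this, note that $F(y)=\log\sum_zP(z)L_z^c$ is convex, with $F(0)\le0$ and $F'=c\sqrt\gamma\hat X$. Put $\ell_j=\log(1/p_j)$ and consider the disjoint SNR intervals

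$$\gamma=4^ju,\qquad 2\alpha(\ell_j+1)\le u\le2\alpha(\ell_j+2).$$

The term $z=2^{-j}$ alone gives $F(\sqrt u)\ge1$, so $F'(y)\ge u^{-1/2}$ for $y\ge\sqrt u$. Considering only $X=0$,

$$\gamma\,\mathsf E(X-\hat X)^2\ge\frac{\alpha^2}{2u}\,\mathsf P[N\ge\sqrt u]\ge \text{const}\cdot p_j^\alpha\,\ell_j^{-3/2}.$$

The integral of $\mathrm d\gamma/\gamma$ over the $j$th interval is at least $1/(\ell_j+2)$, and $\sum_jp_j^\alpha\ell_j^{-5/2}=\infty$.

## III. Proof

*Proof:* The upper bound compares two mixtures of the likelihoods as the SNR grows. The lower bound uses a constellation whose points separate from the rest one at a time. We state three lemmas and prove them afterward.

Let $\beta=(c-1)/2$, and let $V=\sum_zw_z\|z-\hat X\|^2$ be the posterior variance computed by the estimator. For a strictly positive distribution $R$, let $\hat X_R$ be the estimator with prior $R$ and the correct noise variance, and let

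$$\rho=\frac{\big(\sum_zQ(z)L_z^c\big)^\alpha}{\sum_zR(z)L_z}. \tag{9}$$

*Lemma 1:* For every $f\in C^2(0,\infty)$,

$$\mathsf E f\!\left(\frac{Q^\alpha(X)}{R(X)}\right)-f(1)=\int_0^\infty\mathsf E[\Gamma_f]\,\mathrm d\gamma, \tag{10}$$

where

$$\Gamma_f=\rho f'(\rho)\Big(\beta V+\langle\hat X-\hat X_R,X-\hat X_R\rangle\Big)+\frac12\rho^2f''(\rho)\|\hat X-\hat X_R\|^2. \tag{11}$$

For $f=\log$ we have $\Gamma_f=\beta V+\frac12\|X-\hat X_R\|^2-\frac12\|X-\hat X\|^2$. Applying (2) to $\hat X_R$ gives

$$A_\alpha(P,Q)=\alpha\big(H(P)+D(P\|Q)\big)+\beta\int_0^\infty\mathsf E[V]\,\mathrm d\gamma. \tag{12}$$

When $R=P$, the inner product in (11) has zero conditional mean given $y$. The choice $f(t)=t$ then gives

$$Z(Q)-1=\beta\int_0^\infty\mathsf E[\rho V]\,\mathrm d\gamma. \tag{13}$$

If $Q=R=P$, the power mean inequality shows that $\rho\ge1$ for $\alpha\le1$ and $\rho\le1$ for $\alpha\ge1$. In both cases $\beta V\le\beta\rho V$, so (12) and (13) prove the upper bound in (8).

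For the lower bound, let $\sigma(t)=1/(1+e^{-t})$ and define the increasing function

$$a(k)=\int_{-\infty}^\infty\min\{1,e^{-s}\}\,\sigma^2(cs+\log k)\,\mathrm ds,\qquad k>0. \tag{14}$$

*Lemma 2:* On a two-point constellation, if $X$ is deterministic and $Q$ gives the wrong point $k$ times the probability of the true one, the area is $a(k)$. On a general alphabet, list the symbols in any order. Let $p_j,q_j$ be their probabilities under $P,Q$, and let $P_j=\sum_{i\le j}p_i$ and $Q_j=\sum_{i\le j}q_i$. Then

$$A^*_\alpha(P,Q)\ge\sum_{j=2}^M\left[P_{j-1}\,a\!\left(\frac{q_j}{Q_{j-1}}\right)+p_j\,a\!\left(\frac{Q_{j-1}}{q_j}\right)\right]. \tag{15}$$

Let $h$ be the binary entropy function, and put

$$\phi(x)=e^x-1-x,\qquad\psi(t)=\phi\big((1-\alpha)\log t\big).$$

*Lemma 3:* For $0<p\le1/2$,

$$p\,a\!\left(\frac{1-p}p\right)+(1-p)\,a\!\left(\frac p{1-p}\right)-h(p)\ge\frac p{20}\,\psi(1/p). \tag{16}$$

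Order the symbols so that $p_1\ge\dots\ge p_M$. By the chain rule, $H(P)=\sum_{j\ge2}P_j\,h(p_j/P_j)$. Lemmas 2 and 3 therefore yield

$$A^*_\alpha(P,P)-H(P)\ge\frac1{20}\sum_{j\ge2}p_j\,\psi(P_j/p_j). \tag{17}$$

We compare this sum with $\Delta_\alpha(P)=\sum_{j\ge1}p_j\psi_j$, where $\psi_j=\psi(1/p_j)$ is nondecreasing in $j$.

The ratio of the second derivatives of $\phi((1-\alpha)s)$ and $\phi(s)$ is $(1-\alpha)^2e^{-\alpha s}$. Two uses of the monotone form of l'Hôpital's rule show that $\phi((1-\alpha)s)/\phi(s)$ is nonincreasing for $s>0$. Moreover, $0.15\,t\le\phi(\log t)\le t$ for $t\ge2$. Since $1/p_j\ge P_j/p_j\ge2$ for $j\ge2$,

$$\psi(P_j/p_j)\ge0.15\,P_j\,\psi_j. \tag{18}$$

Chebyshev's sum inequality and $p_jP_j\ge(P_j^2-P_{j-1}^2)/2$ give

$$\sum_{j\ge2}p_jP_j\psi_j\ge\frac{1+p_1}2\sum_{j\ge2}p_j\psi_j. \tag{19}$$

If $p_1\le1/2$, we use $\sum_{j\ge2}p_j\psi_j\ge(1-p_1)\Delta_\alpha(P)$, which follows from the monotonicity of $\psi_j$.

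If $p_1>1/2$, then $p_1\log\frac1{p_1}\le(1-p_1)\log\frac1{1-p_1}$. As $\psi(t)/\log t$ is nondecreasing for $t>1$,

$$p_1\psi_1\le(1-p_1)\,\psi\!\left(\frac1{1-p_1}\right)\le\sum_{j\ge2}p_j\psi_j,$$

so the last sum is at least $\Delta_\alpha(P)/2$.

In either case the right side of (19) is at least $\frac38\Delta_\alpha(P)$. Since $\frac1{20}\cdot0.15\cdot\frac38>\frac1{360}$, the lower bound follows from (17)–(19). □

*Proof (Lemma 1):* Realize $\sqrt\gamma\,y$ as $Y_\gamma=\gamma X+B_\gamma$, where $B$ is a Brownian motion independent of $X$. Then $\mathrm dL_z=L_z\langle z,\mathrm dY\rangle$. By Itô's formula, $G=\sum_zQ(z)L_z^c$ satisfies

$$\frac{\mathrm dG}G=c\langle\hat X,\mathrm dY\rangle+c\beta\big(V+\|\hat X\|^2\big)\mathrm d\gamma.$$

Hence the numerator $r=G^\alpha$ of (9) satisfies

$$\frac{\mathrm dr}r=\langle\hat X,\mathrm dY\rangle+\beta V\,\mathrm d\gamma. \tag{20}$$

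The denominator is the case $\alpha=1$, $Q=R$. Consequently,

$$\frac{\mathrm d\rho}\rho=\big\langle\hat X-\hat X_R,\ \mathrm dB+(X-\hat X_R)\,\mathrm d\gamma\big\rangle+\beta V\,\mathrm d\gamma,$$

and $f(\rho)$ has drift $\Gamma_f$.

The numerator and denominator of (9) are both comparable to $\max_zL_z$. So $\rho$ stays in a compact subset of $(0,\infty)$, and the stochastic integral in $f(\rho)$ is a martingale.

At $\gamma=0$ we have $\rho=1$. As $\gamma\to\infty$, $L_z/L_X\to0$ almost surely for $z\ne X$, so $\rho\to Q^\alpha(X)/R(X)$. Bounded convergence gives (10). Each term is absolutely integrable, because the expected weight of every wrong point decays exponentially in $\gamma$. □

*Proof (Lemma 2):* The area is invariant under scaling, so take the two points to be $0$ and $1$. At SNR $u$, the log-likelihood ratio $s$ of the wrong point to the true one is $\mathcal N(-u/2,u)$. The error has magnitude $\sigma(cs+\log k)$. The first claim follows from

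$$\frac12\int_0^\infty\frac{e^{-(s+u/2)^2/(2u)}}{\sqrt{2\pi u}}\,\mathrm du=\min\{1,e^{-s}\}. \tag{21}$$

For the second claim, place the $j$th symbol at $K^j\in\mathbb R$. Consider the disjoint intervals $\gamma=uK^{-2j}$, $1/K<u<K$, for $2\le j\le M$. The $j$th interval contributes

$$\frac12\int_{1/K}^K\mathsf E\big(K^{-j}X-K^{-j}\hat X\big)^2\,\mathrm du.$$

Fix $u$, $N$, and a true symbol of index at most $j$, and let $K\to\infty$. The rescaled points $K^{i-j}$ tend to $0$ for $i<j$. For $i>j$ their weights vanish faster than any power of $K$. Thus $K^{-j}\hat X$ converges to the estimator for $\{0,1\}$ with prior proportional to $(Q_{j-1},q_j)$. Fatou's lemma and the first claim give (15). □

*Proof (Lemma 3):* Put $\ell=\log(1/p)$ and $\theta=\log\frac{1-p}p\ge\ell-\log2$. Let $s$ be the log-likelihood ratio of the point of probability $p$ to the other point. Its true and assumed posterior probabilities are

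$$v=\sigma(s-\theta),\qquad w=\sigma(cs-\theta).$$

By (1) and the orthogonality principle, the left side of (16) equals $\frac12\int_0^\infty\mathsf E(w-v)^2\,\mathrm du$. By (21), each $s>0$ receives weight $p+(1-p)e^{-s}=p/v$ in this integral. It suffices to show that

$$J=\int_0^\infty\frac{(w-v)^2}v\,\mathrm ds\ge\frac1{20}\,\phi\big((1-\alpha)\ell\big).$$

This is trivial for $\alpha=1$. Otherwise let $x=|1-\alpha|\ell$.

Suppose $\alpha<1$, and put $\tau=s-\theta+x$. If $\tau\ge\log2$, then $s\ge\alpha\ell$, so $(c-1)s\ge x$ and $w\ge\sigma(\tau)$. Since $v=\sigma(\tau-x)$,

$$w-v\ge\sigma(\tau)(1-v)(1-e^{-x}),\qquad\frac{(1-v)^2}v\ge e^{x-\tau}\sigma(-\tau).$$

Therefore

$$J\ge e^x(1-e^{-x})^2\int_{\log2}^\infty\sigma(\tau)\sigma^2(-\tau)\,\mathrm d\tau=\frac{\phi(x)+\phi(-x)}{18}\ge\frac{\phi(x)}{20}.$$

Suppose $\alpha>1$, so that $w\le v$ for $s>0$. We have $\int_0^\infty(1-v)^2\,\mathrm ds=\ell-(1-p)$ and $\ell\ge2(1-p)/(1+p)$. Hence

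$$m=\int_0^\infty\big[(1-w)^2-(1-v)^2\big]\mathrm ds=(\alpha-1)(\ell-1+p)\ge\frac{x(1-p)}2.$$

Also $m\le2\int_0^\infty(v-w)(1-w)\,\mathrm ds$. By the Cauchy–Schwarz inequality,

$$m^2\le4J\int_0^\infty v(1-w)^2\,\mathrm ds\le4J\left(\int_0^\infty v(1-v)^2\,\mathrm ds+m\right)=4J\left(\frac{(1-p)^2}2+m\right).$$

These two estimates give $J\ge x^2/(8+16x)$. This is at least $\phi(-x)/20$, because $\phi(-x)\le\min\{x^2/2,x\}$. □

## IV. Mismatched Prior

When the noise is overestimated, (2) survives with a factor $\alpha$, and that factor cannot be reduced.

*Theorem 2:* For $\alpha\ge1$, any $P$, and any strictly positive $Q$ on a finite alphabet,

$$\alpha\big(H(P)+D(P\|Q)-2\big)\le A^*_\alpha(P,Q)\le\alpha\big(H(P)+D(P\|Q)\big). \tag{22}$$

*Proof:* The upper bound is (12) with $\beta\le0$. Restricting (14) to $s<0$ gives $a(k)\ge\alpha(\log(1+k)-1)$. So (15) yields

$$A^*_\alpha(P,Q)\ge\alpha\sum_jp_j\left(\log\frac{Q_j}{q_j}-1\right).$$

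Order the symbols by increasing $p_j/q_j$, so that $Q_j\ge P_j$. Then $\sum_jp_j\log Q_j\ge\int_0^1\log t\,\mathrm dt=-1$. □

This proves the first half of (4). Taking $Q=P$, $\alpha>1$, and $H(P)\to\infty$ also shows that the constant $1$ in the upper bound of (8) is optimal.

From now on $0<\alpha<1$. We write $D_s(P\|Q)=\frac1{s-1}\log\sum_zP^s(z)Q^{1-s}(z)$ for the Rényi divergence, with $D_1=D$, and $Q_{\min}=\min_zQ(z)$.

*Lemma 4:* For every constellation,

$$A_\alpha(P,Q)\le\alpha\big(H(P)+D(P\|Q)\big)+e^{\alpha D_{1/(1-\alpha)}(P\|Q)}\big(Z(Q)-1\big), \tag{23}$$

$$A_\alpha(P,Q)\le4M^{1-\alpha}\log\frac e{Q_{\min}}. \tag{24}$$

*Proof:* For (23), we may assume by continuity that $P$ is strictly positive. With $R=P$, Hölder's inequality gives $\rho\ge e^{-\alpha D_{1/(1-\alpha)}(P\|Q)}$. Now combine (12) and (13).

For (24), take $R=Q^\alpha/Z(Q)$. Then $t=\rho/Z(Q)$ is the ratio of the $\ell^c$ and $\ell^1$ norms of the vector $(Q^\alpha(z)L_z)_z$, so $M^{\alpha-1}\le t\le1$. For $f(\rho)=e^t$, completing the square in (11) gives

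$$\Gamma_f\ge\beta M^{\alpha-1}V-\frac e2\|X-\hat X_R\|^2.$$

The left side of (10) is at most $e$. By (2),

$$\beta\int_0^\infty\mathsf E[V]\,\mathrm d\gamma\le eM^{1-\alpha}\left(1+\mathsf E\log\frac1{R(X)}\right).$$

Since $R(z)\ge Q_{\min}^\alpha M^{\alpha-1}\ge Q_{\min}$, (24) follows from (12). □

We also need the behavior of $a(k)$ for small $k$. Restricting (14) to $s>0$ gives $a(k)\ge\alpha k^\alpha\int_{\log k}^\infty e^{-\alpha t}\sigma^2(t)\,\mathrm dt$. Hence

$$a(k)\ge\frac{k^\alpha}4\quad(k\le1),\qquad\quad a(k)\ge(\kappa-o(1))\,k^\alpha\quad(k\to0), \tag{25}$$

where, by Euler's beta integral,

$$\kappa=\alpha\int_0^\infty\frac{u^{1-\alpha}}{(1+u)^2}\,\mathrm du=\frac{\pi\alpha(1-\alpha)}{\sin\pi\alpha}. \tag{26}$$

## V. Memoryless Sources

Let the true and assumed distributions be $P^n$ and $Q^n$. A constellation may now be any one-to-one map of the $n$-strings, not necessarily letter by letter. At $\alpha=1$, every such map has area $n(H(P)+D(P\|Q))$. For $\alpha<1$ the worst case is exponential in $n$.

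*Theorem 3:* Fix $0<\alpha<1$, any $P$, and a strictly positive $Q$ on a finite alphabet. Then

$$\lim_{n\to\infty}\frac1n\log A^*_\alpha(P^n,Q^n)=\min_{0\le\lambda\le\alpha}\left\{\lambda D_{\frac1{1-\lambda}}(P\|Q)+(1-\alpha)H_{\frac\lambda{1-\alpha+\lambda}}(Q)\right\}. \tag{27}$$

The exponent is at least $(1-\alpha)H_\alpha(Q)>0$, with equality when $P=Q$.

*Proof:* For type classes $\mathcal S$ and $\mathcal T$, define

$$G(\mathcal S,\mathcal T)=|\mathcal T|^{1-\alpha}\min\left\{1,\frac{Q^n(\mathcal T)}{Q^n(\mathcal S)}\right\}^\alpha.$$

We show that $A^*_\alpha(P^n,Q^n)$ has the same exponent as $\max_{\mathcal S,\mathcal T}P^n(\mathcal S)G(\mathcal S,\mathcal T)$.

For the upper bound, condition on $X\in\mathcal S$, so that $X$ is equiprobable on $\mathcal S$. For a set $\mathcal B$, let $\hat X_{\mathcal B}$ be the estimator (5) with prior $Q^n(\cdot\,|\,\mathcal B)$, and let $w(\mathcal B)=\sum_{z\in\mathcal B}w_z$. Then

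$$\hat X-X=\sum_{\mathcal T}w(\mathcal T)(\hat X_{\mathcal T}-X).$$

For $\mathcal T\ne\mathcal S$, the estimator $\hat X_{\mathcal S\cup\mathcal T}$ is a convex combination of $\hat X_{\mathcal S}$ and $\hat X_{\mathcal T}$ in which the latter has weight at least $w(\mathcal T)$. Thus

$$w(\mathcal T)\|\hat X_{\mathcal T}-X\|\le\|\hat X_{\mathcal S\cup\mathcal T}-X\|+\|\hat X_{\mathcal S}-X\|.$$

There are polynomially many types, so it suffices to bound the area of each $\hat X_{\mathcal S\cup\mathcal T}$, including the case $\mathcal T=\mathcal S$. The bounds (23) and (24) give, respectively,

$$O(n)+|\mathcal S|^{1-\alpha}+|\mathcal T|^{1-\alpha}\left(\frac{Q^n(\mathcal T)}{Q^n(\mathcal S)}\right)^\alpha\qquad\text{and}\qquad O(n)\big(|\mathcal S|^{1-\alpha}+|\mathcal T|^{1-\alpha}\big).$$

The smaller is at most $O(n)\big(G(\mathcal S,\mathcal S)+G(\mathcal S,\mathcal T)\big)$. Averaging over $\mathcal S$ proves the upper bound.

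For the lower bound, take $\mathcal T\ne\mathcal S$. In Lemma 2, list $\mathcal S$ first and $\mathcal T$ next. By (25),

$$A^*_\alpha(P^n,Q^n)\ge\frac{P^n(\mathcal S)|\mathcal T|}4\left(\frac{Q^n(\mathcal T)/|\mathcal T|}{Q^n(\mathcal S)+Q^n(\mathcal T)}\right)^\alpha\ge\frac18P^n(\mathcal S)G(\mathcal S,\mathcal T).$$

By the standard estimates for type classes [10], both bounds have exponent

$$\max_{S\ll P,\ T}\Big\{(1-\alpha)H(T)-D(S\|P)-\alpha\big[D(T\|Q)-D(S\|Q)\big]^+\Big\}.$$

The restriction $\mathcal T\ne\mathcal S$ is harmless, since the objective is continuous and a maximizer can be approached by distinct types.

Write $\alpha[x]^+=\max_{0\le\lambda\le\alpha}\lambda x$. For fixed $\lambda$ the resulting objective is concave in $(S,T)$, so the minimax theorem applies. The Gibbs variational formula gives

$$\max_S\{\lambda D(S\|Q)-D(S\|P)\}=\lambda D_{\frac1{1-\lambda}}(P\|Q),$$

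$$\max_T\{(1-\alpha)H(T)-\lambda D(T\|Q)\}=(1-\alpha)H_{\frac\lambda{1-\alpha+\lambda}}(Q),$$

and (27) follows. □

With the correct prior, the leading constant can be found as well.

*Theorem 4:* Fix $0<\alpha<1$ and a strictly positive, nonequiprobable $P$ on a finite alphabet. As $n\to\infty$,

$$A^*_\alpha(P^n,P^n)=(\kappa+o(1))\,e^{n(1-\alpha)H_\alpha(P)}. \tag{28}$$

*Proof:* Write $Z=Z(P^n)$ and order the strings by decreasing probability. Fix $\delta\in(0,1)$, and let $J$ be the least index with $P_J\ge1-\delta$. The asymptotic equipartition property gives $J\le e^{nH(P)+o(n)}$. Since $H(P)<H_\alpha(P)$,

$$\sum_{j\le J}p_j^\alpha\le J^{1-\alpha}=o(Z).$$

By (25), the terms $j>J$ in (15) sum to at least $(1-\delta)(\kappa-o(1))Z$. Letting $\delta\to0$ proves the lower bound.

For the upper bound, take $Q=R=P^n$, so that $\rho\ge1$. Let $\Lambda_z=L_z/\sum_{z'}R(z')L_{z'}$. The true posterior is $v=R\Lambda$, and the assumed posterior is $w=R\Lambda^c/\rho^c$. Let $V_1$ be the variance of $v$.

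Introduce a third distribution $\nu\propto R\Lambda^s$, with $s=\max\{1,c/2\}$. We have $s\ge1$, $0\le2s-c\le1$, and $1\le2s-1\le c$. Jensen's inequality then gives

$$\sum_z\frac{\nu_z^2}{w_z}\le\rho^c\sum_zR(z)\Lambda_z^{2s-c}\le\rho^c,\qquad\sum_z\frac{\nu_z^2}{v_z}\le\sum_zR(z)\Lambda_z^{2s-1}\le\rho^c.$$

By the Cauchy–Schwarz inequality, the mean of $\nu$ is within $\sqrt{(\rho^c-1)V}$ of $\hat X$ and within $\sqrt{(\rho^c-1)V_1}$ of $\hat X_R$. So for every $\eta>0$,

$$\|\hat X-\hat X_R\|^2\le(\rho^c-1)\big((1+\eta)V+(1+\eta^{-1})V_1\big). \tag{29}$$

For $t\ge1$, define

$$g(t)=(1-\alpha)\int_0^1u^{-\alpha}\big(1-u(1-t^{-c})\big)^\alpha\,\mathrm du.$$

This function decreases from $g(1)=1$ to $g(\infty)=\kappa$, and $g(t)\ge1/t$. With $W=1-t^{-c}$, it satisfies $W^{1-\alpha}g=(1-\alpha)\int_0^Wu^{-\alpha}(1-u)^\alpha\,\mathrm du$. Differentiating this identity gives

$$\frac12t^2(t^c-1)g'(t)=-\beta\big(tg(t)-1\big). \tag{30}$$

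Let $\chi$ be a continuous function with values in $[0,1]$, equal to $1$ on $[1,K]$ and to $0$ beyond $2K$. Define $f$ on $[1,\infty)$ by $f(1)=0$, $f'(1)=1$, and $f''=\chi g'$. Then $f'\ge g$, $f''\le0$, and $f(t)\le K+g(K)t$.

The inner product in (11) averages to zero, and $0\le\chi(\rho)(\rho g(\rho)-1)\le2K$. So (29) and (30) give

$$\mathsf E[\Gamma_f]\ge\beta(1-2K\eta)\,\mathsf E[V]-2K\beta(1+\eta^{-1})\,\mathsf E[V_1].$$

By (1), $\int_0^\infty\mathsf E[V_1]\,\mathrm d\gamma=2nH(P)$. Lemma 1 and (12) now show that, for $\eta<1/(2K)$ and uniformly over constellations,

$$A_\alpha(P^n,P^n)\le\frac{g(K)}{1-2K\eta}\,Z+O(n).$$

Let $n\to\infty$, then $\eta\to0$, and then $K\to\infty$. □

## VI. Equiprobable Prior

We return to the robustness property (3).

*Theorem 5:* Fix $0<\alpha<1$, and let $U$ be equiprobable on $M$ symbols. As $M\to\infty$,

$$\max_PA^*_\alpha(P,U)=\left(\frac{\pi\alpha}{\sin\pi\alpha}+o(1)\right)M^{1-\alpha}. \tag{31}$$

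*Proof:* For the lower bound, let $P$ be concentrated on the first symbol. By (15) and (25),

$$A^*_\alpha(P,U)\ge\sum_{k=1}^{M-1}a(1/k)\ge\frac{\kappa-o(1)}{1-\alpha}\,M^{1-\alpha}.$$

For the upper bound, the area is linear in $P$ and invariant under translation, so assume $X=0$. List the points by their norms, $0=d_1<d_2\le\dots\le d_M$. In the Brownian realization, each $L_z$ is a martingale with mean one, and $w_z\le\min\{1,L_z^c\}$. We first establish two estimates.

*A bound at each SNR.* Let $\Theta=\gamma\sum_zw_z\|z\|^2$ and $\xi=\max_{z\ne0}|\langle z,N\rangle|/\|z\|$. Then

$$-\log M\le\sum_zw_z\log w_z\le c\sum_zw_z\log L_z\le c\left(\xi\sqrt\Theta-\frac\Theta2\right).$$

Hence $\Theta\le4\log M+4\xi^2$. As $\xi$ is a maximum of fewer than $M$ absolute values of standard Gaussians,

$$\gamma\|\hat X\|^2\le\Theta,\qquad\mathsf E[\Theta^2]=O(\log^2M). \tag{32}$$

*A bound when $k$ points coincide with the true one.* For a nonempty set $\mathcal F$ of points, let

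$$\tilde X=\frac{\sum_{z\in\mathcal F}zL_z^c}{k+\sum_{z\in\mathcal F}L_z^c},\qquad r=\Big(\frac1k\sum_{z\in\mathcal F}L_z^c\Big)^\alpha\le k^{-\alpha}\sum_{z\in\mathcal F}L_z.$$

Define $f$ by $f(0)=f'(0)=0$ and $f''(r)=r^{2c-2}/(1+r^c)^2$. By (26), $0\le f'\le\kappa$. Apply (20) to the equiprobable prior on $\mathcal F$. Since $\beta>0$ and $\tilde X=\hat X_{\mathcal F}\,r^c/(1+r^c)$, the drift of $f(r)$ is at least $\frac12\|\tilde X\|^2$. The stochastic integral is a martingale because the $L_z$ are square integrable. Thus

$$\frac12\int_0^\infty\mathsf E\|\tilde X\|^2\,\mathrm d\gamma\le\sup_\gamma\mathsf Ef(r)\le\kappa|\mathcal F|k^{-\alpha}. \tag{33}$$

*Covering the SNR axis.* Fix $\eta\in(0,1)$. The implied constants below depend only on $\alpha$ and $\eta$. Let $k_0=1$ and $k_{i+1}=\min\{M,k_i+\lceil\eta k_i\rceil\}$. This sequence reaches $k_J=M$ after $J=O(\log M)$ steps. Set $t_0=\infty$ and

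$$t_i=\frac1{M^2d_{k_i}^2},\qquad T_i=\frac{8\log M}{d_{k_i}^2},\qquad1\le i\le J.$$

The SNR axis is covered by $(0,t_J]$, the intervals $[t_i,T_i]$ for $1\le i\le J$, and the possibly empty intervals $I_i=[T_{i+1},t_i)$ for $0\le i<J$.

The first interval contributes at most $1$ to the area, because $\|\hat X\|\le d_M$. By (32), each $[t_i,T_i]$ contributes $O(\log^2M)$.

On $I_i$, split $\hat X=\sum_zw_zz$ into three sums.

- *The first $k_i$ points.* Their sum has norm at most $d_{k_i}$. Its integrated square is at most $M^{-2}$, and is zero if $i=0$.

- *The points of index greater than $k_{i+1}$.* Here $\mathsf Ew_z\le\mathsf EL_z^{1/2}=e^{-\gamma\|z\|^2/8}$. The integrated mean square is at most $\sum_z8e^{-T_{i+1}\|z\|^2/8}\le8$.

- *The remaining set $\mathcal F$ of $k_{i+1}-k_i$ points.* Let $\mathcal E$ be the event that $L_z^c\ge1/(1+\eta)$ for each of the first $k_i$ points. On $\mathcal E$, the sum has norm at most $(1+\eta)\|\tilde X\|$, with $k=k_i$. For those first points, $\operatorname{Var}L_z=e^{\gamma\|z\|^2}-1\le2\gamma d_{k_i}^2$. So $\mathcal E$ fails with probability $O(M\gamma d_{k_i}^2)$ by Chebyshev's inequality, and never fails if $i=0$. By (32) and the Cauchy–Schwarz inequality, its complement contributes at most
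$$O(\log M)\int_0^{t_i}\sqrt{M\gamma d_{k_i}^2}\ \frac{\mathrm d\gamma}\gamma=O(1).$$

Combine the three sums using (33) and $\|u+v\|^2\le(1+\eta)\|u\|^2+(1+\eta^{-1})\|v\|^2$. The interval $I_i$ contributes at most

$$(1+\eta)^3\kappa\,(k_{i+1}-k_i)\,k_i^{-\alpha}+O(1).$$

Every integer $j\in[k_i,k_{i+1})$ satisfies $j\le(1+\eta)k_i$. Summing over $i$ gives

$$A_\alpha(P,U)\le(1+\eta)^4\kappa\sum_{j=1}^{M-1}j^{-\alpha}+O(\log^3M).$$

Let $M\to\infty$ and then $\eta\to0$. □

The proof also shows that the extremal constellations must span many scales. Suppose the ratio of the largest to the smallest distance is at most $K$. Use (32) between the SNRs $d_M^{-2}$ and $8d_2^{-2}\log M$, and the estimates in the first two items outside that range. The area is then $O(\log M\cdot\log(8K^2\log M))$. The growth in (31) is thus accumulated over a long range of SNRs.

## VII. Conclusion

Verdú's formula gives the cost of a wrong prior independently of the geometry of the signal. On finite alphabets, its tolerance to a wrong noise level is one-sided:

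- If the noise is overestimated, the worst-case area is $\alpha(H(P)+D(P\|Q))$ to within $2\alpha$.
- If the noise is underestimated by any fixed factor, the worst-case area is exponential in a Rényi entropy, even with the correct prior.

This gives Rényi entropy an operational role in estimation, in which its order is the ratio of the assumed to the true noise variance.

We have not determined the best universal constant in the lower bound of (8), nor the leading constant in (28) for equiprobable $P$. Signals with densities are also outside the scope of our results.
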